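# Triple Instrumented Difference-in-Differences with Selection on Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumented difference-in-differences (DID-IV) and its triple version restrict the trend of the outcome that would be realized without the instrument. If take-up would have changed anyway and units select on their gains, this restriction can fail even when both potential outcomes follow common trends. The standard remedy requires a control group with stable take-up. We show that the third difference can replace this requirement. We allow all two-way fixed effects, together with arbitrary locality-, group- and period-specific components of the marginal treatment effect curve. If take-up follows an additive index with an unknown link and rich support, an alternating sum over 24 cells identifies the complier effect. We then determine exactly which interaction models identify complier effects in designs with any number of differences, and how many pre-exposure periods each needs. Our estimator attains the minimax rate in finite designs.

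## 1 Introduction

DID-IV uses a policy that reaches some localities and not others as an instrument for a treatment. When only some demographic groups are eligible, the ineligible groups supply a third difference. Miyaji (2025) shows that the resulting triple Wald-DID ratio equals the local average treatment effect on the treated (LATET). The key conditions are monotonicity and "common acceleration" of two variables: the treatment a unit would take without the policy, and the outcome it would then realize.

The second variable contains the treatment effects of everyone who would have been treated anyway. If take-up is rising, different localities and groups draw in units with different gains, and differencing does not remove those gains. For DID-IV, de Chaisemartin and D'Haultfœuille (2018) solve this problem when take-up is stable in a control group. Otherwise their approach gives bounds, which they find uninformative in the original design of Duflo (2001), where schooling rose in the control regions as well.

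This paper shows that the third difference can do the work of a stable control group. We place the trend restriction on the potential outcomes, and treat unobserved resistance to treatment as a fourth variable alongside locality, group and period. Every pairwise interaction among the four is unrestricted.

We first prove an identity that links 24 cells, one for each permutation of four objects. It identifies the LATET even if take-up rises everywhere in every period, and even if adopting localities and eligible groups have no counterparts with similar take-up. In that case three pre-exposure periods with distinct take-up are necessary and sufficient.

We then give a necessary and sufficient condition for identification that covers every interaction model and any number of differences. It separates the triple design from DID-IV. With locality-specific selection, DID-IV needs stable take-up, however many localities and pre-exposure periods are observed. In the triple design, the same heterogeneity costs at most one pre-exposure period. Without stability or overlap, our pairwise model is the largest interaction model under which the triple design identifies the LATET.

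Finally, we study designs with finitely many localities and groups. If their index values have spacing $\delta$ and cells have size of order $n$, the minimax error is of order $\delta+n^{-1/2}$. A matching estimator attains this rate without knowing the link.

These results have a price. Take-up must be additive on some unknown scale, and we need many localities and groups unless they can be matched on take-up. Our assumptions neither imply nor follow from those of Miyaji (2025).

The paper belongs to the DID-IV literature (de Chaisemartin, 2010; Hudson, Hull and Liebersohn, 2017; Miyaji, 2024, 2025; Raaschou-Pedersen, 2026), which restricts the unexposed outcome directly. The closest work is de Chaisemartin and D'Haultfœuille (2018), from which we take the idea of correcting treated and untreated outcomes separately. Analogues of their stability condition include the crossing condition of D'Haultfœuille, Hoderlein and Sasaki (2023) and the local irrelevance condition of Bruneel-Zupanc and Beyhum (2024). De Chaisemartin, D'Haultfœuille and Vazquez-Bare (2024) dispense with stayers by using a parametric model. We need neither a condition of this kind nor a parametric model.

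Our selection framework is that of Heckman and Vytlacil (2005). Unlike the separable model in Brinch, Mogstad and Wiswall (2017), it lets the shape of the marginal treatment effect vary with observables. Cancelling selection terms across observations with equal take-up goes back to Ahn and Powell (1993). The linear dependence we exploit also arises in age-period-cohort models (Kuang, Nielsen and Nielsen, 2008). The proofs use the classical Vandermonde alternation and polynomials in translations, as in discrete tomography (Hajdu and Tijdeman, 2001).

Section 2 studies the triple design, Section 3 gives the general characterization, Section 4 treats estimation and inference, and Section 5 closes the paper. The Appendix contains the proofs.

## 2 Triple DID-IV design with selection on gains

### 2.1 Set up

We observe a panel over periods $t=1,\dots,T$. Unit $i$ has an outcome $Y_{i,t}$, a binary treatment $D_{i,t}$ and an instrument $Z_{i,t}$. It has a locality $S_i$ and a demographic group $G_i$, for instance a county and a baseline income level.

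We call localities and groups *labels*. A value $x=(s,g)$ of $X_i=(S_i,G_i)$ is a *stratum*, and a pair $(x,t)$ is a *cell*. Every combination of labels is a stratum. Until Section 4, the distribution of the observed path given $X_i=x$ is treated as known for every $x$.

**Assumption 1 (Triple design).** For a known date $c\ge2$ and known nonconstant indicators $A_1,A_2$,
$$Z_{i,t}=\mathbf 1\{t\ge c\}A_1(S_i)A_2(G_i).$$

A label is *active* if its indicator equals one, that is, if the locality adopts or the group is eligible. A stratum is *targeted* if all its labels are active. A cell is *exposed* if its stratum is targeted and $t\ge c$.

Let $Y_{i,t}(0),Y_{i,t}(1)$ be integrable potential outcomes. Let $D^c_{i,t}$ and $D^\infty_{i,t}$ be the treatments chosen with and without the policy.

**Assumption 2 (Instrument).** $Y_{i,t}=Y_{i,t}(D_{i,t})$. In unexposed cells, $D_{i,t}=D^\infty_{i,t}$. In exposed cells, $D_{i,t}=D^c_{i,t}\ge D^\infty_{i,t}$ and
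$$\pi_t(x)\equiv\Pr(D^c_{i,t}>D^\infty_{i,t}\mid X_i=x)>0.$$

This collects no carryover, exclusion, no anticipation, monotonicity and relevance. As in Miyaji (2025), it does not restrict which of the otherwise untreated units comply.

### 2.2 The target parameter

**Definition.** In an exposed cell,
$$LATET_t(x)=E[Y_{i,t}(1)-Y_{i,t}(0)\mid X_i=x,\ D^c_{i,t}>D^\infty_{i,t}].$$

Averaging over targeted strata, with weights proportional to their numbers of compliers, gives the parameter of Miyaji (2025). Write
$$p_t(x)=E[D^\infty_{i,t}\mid X_i=x],\qquad \mu_{d,t}(x)=E[Y_{i,t}(d)\mid X_i=x,\ D^\infty_{i,t}=d].$$
Both are observed in unexposed cells. Since $Y(D^c)-Y(D^\infty)=(D^c-D^\infty)(Y(1)-Y(0))$, Assumption 2 gives
$$LATET_t(x)=\frac{E[Y_{i,t}\mid X_i=x]-p_t(x)\mu_{1,t}(x)-(1-p_t(x))\mu_{0,t}(x)}{E[D_{i,t}\mid X_i=x]-p_t(x)}.\tag{1}$$
The task is to recover $p_t$ and $\mu_{d,t}$ in exposed cells.

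**Example.** The triple Wald-DID ratio need not have the right sign. Take two localities, two groups and two periods. Let $U$ be uniform in each cell, and let
$$D^\infty=\mathbf 1\{U\le 0.2+0.1(A_1+A_2+\mathbf 1\{t\ge c\})\}.$$
The policy raises the threshold in the exposed cell from $0.5$ to $0.6$. Let $Y(0)=0$ and $Y(1)=1+\mathbf 1\{0.3<U\le0.4\}$. Unexposed take-up has parallel trends, and the potential outcomes have the same distribution in all eight cells. Everyone gains, and the LATET is $1$. Yet the triple Wald-DID ratio is
$$\frac{0.7-3(0.5)+3(0.3)-0.2}{0.6-3(0.4)+3(0.3)-0.2}=-1.$$

### 2.3 The identifying assumptions

We replace the two common acceleration assumptions with the following pair.

**Assumption 3 (Additive index in the treatment).** $D^\infty_{i,t}=\mathbf 1\{U_{i,t}\le\Lambda(v_t(X_i))\}$, where $U_{i,t}$ is uniform on $(0,1)$ given $X_i$ and
$$v_t(s,g)=\alpha_s+\beta_g+\gamma_t.$$
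The link $\Lambda$ is a distribution function with a continuous positive density.

The link and the three effects may all be unknown. We call $\alpha_s$ and $\beta_g$ the *levels* of the labels. The resistance $U_{i,t}$ may be arbitrarily dependent over time.

**Assumption 4 (Pairwise interactions in the potential outcomes).** For $d\in\{0,1\}$,
$$\begin{aligned}E[Y_{i,t}(d)\mid X_i=(s,g),U_{i,t}=u]={}&\lambda^d_1(s,g)+\lambda^d_2(s,t)+\lambda^d_3(g,t)\\&+f^d_1(s,u)+f^d_2(g,u)+f^d_3(t,u),\end{aligned}$$
where the functions are unknown and integrable in $u$.

The first line contains the confounders that a triple difference is meant to remove, and they may differ between the two potential outcomes. The second line gives each locality, group and period its own selection curve. Nothing is assumed smooth in the labels. The Example satisfies Assumptions 3 and 4.

Fix four periods $t_1,\dots,t_4$. We say that localities $s_1,\dots,s_4$ and groups $g_1,\dots,g_4$ are *aligned* if neither $\alpha_{s_j}-\gamma_{t_j}$ nor $\beta_{g_j}-\gamma_{t_j}$ depends on $j$. Alignment can be read from unexposed cells without knowing the link. For any inactive labels $s_0$ and $g_0$, it is equivalent to
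$$p_{t_1}(s_j,g_0)=p_{t_j}(s_1,g_0),\qquad p_{t_2}(s_0,g_j)=p_{t_j}(s_0,g_2),\qquad j=1,\dots,4.\tag{2}$$

**Theorem 1.** *Suppose Assumptions 1–4 hold.*

*(i) For aligned labels and $d\in\{0,1\}$,*
$$\sum_{\sigma}\operatorname{sgn}(\sigma)\,\mu_{d,t_{\sigma(4)}}(s_{\sigma(1)},g_{\sigma(2)})=0,\tag{3}$$
*where $\sigma$ runs over the 24 permutations of $\{1,2,3,4\}$.*

*(ii) Suppose that the levels of localities and of groups each cover $\mathbb R$, and that all labels with sufficiently low levels are inactive. Let $t_1,t_2,t_3<c$ satisfy $\gamma_{t_1}>\gamma_{t_2}>\gamma_{t_3}$, and let $t_4=t\ge c$. Write a targeted stratum as $(s_1,g_2)$ and complete it to aligned labels using (2). Then*
$$\begin{aligned}p_t(s_1,g_2)&=p_{t_1}(s_4,g_2),\\ \mu_{d,t}(s_1,g_2)&=-\sum_{\sigma\ne\mathrm{id}}\operatorname{sgn}(\sigma)\,\mu_{d,t_{\sigma(4)}}(s_{\sigma(1)},g_{\sigma(2)}).\end{aligned}\tag{4}$$
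*Applying the second formula again to each exposed cell on its right side leaves only unexposed cells after finitely many steps. Hence (1) identifies $LATET_t(x)$ for every targeted $x$.*

*Proof.* In the Appendix. ∎

In (3), three entries of the permutation determine the locality, the group and the period. The remaining entry determines take-up. Each term of Assumption 4 depends on only two entries, so it cancels when the other two are exchanged.

We call the resulting expression the *permutation Wald estimand*. It uses finitely many cells, so it also applies on a bounded support that contains them. With four pre-exposure periods, (3) provides a placebo test.

To see what is necessary, we distinguish two kinds of support in each dimension (localities or groups).

**Assumption 5 (Support).** Each dimension is one of the following.

- *Overlapping:* every active label has the same level as some inactive label.
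- *Separated:* the levels cover $\mathbb R$, and the set of levels of inactive labels contains one half-line and misses another.

Either the link is known, or the levels cover $\mathbb R$ in at least two dimensions.

Let $\mathcal S$ be the set of separated dimensions, and let $r$ be the number of distinct values among $\gamma_1,\dots,\gamma_{c-1}$. Take-up is *stable* at $t$ if $\gamma_t$ is one of these values. This is the stable control group condition, with any pre-exposure period as the base.

**Definition.** A *structure* is a distribution of observed and latent variables that satisfies the maintained assumptions. It is *nondegenerate* if the following hold for some $\eta>0$.

- In exposed cells, $\Pr(D^c_{i,t}=1\mid X_i,U_{i,t})\in[\eta,1-\eta]$ whenever $D^\infty_{i,t}=0$.
- For two distributions $\nu_0,\nu_1$ with different finite means, the law of $Y_{i,t}(1)$ given $(X_i,U_{i,t},D^c_{i,t})$ is always at least $\eta(\nu_0+\nu_1)$ as a measure.

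For a binary outcome, the second condition says that success probabilities stay away from zero and one.

**Theorem 2.** *Suppose Assumptions 1–5 hold, and fix $t\ge c$.*

*(i) If take-up is stable at $t$, or if $r\ge1+|\mathcal S|$, then $LATET_t(x)$ is identified for every targeted $x$.*

*(ii) Otherwise, at every nondegenerate structure, the identified set of $LATET_t(x)$ contains an open interval around its true value for some targeted $x$.*

*Proof.* This is a special case of Theorem 3 below. ∎

Each of the time-invariant terms $\lambda_1,f_1,f_2$ can absorb a whole cross-section, so each costs one pre-exposure period. Overlap in localities removes $f_2$, and overlap in groups removes $f_1$.

**Remark 1 (Ordered treatment).** Let $D^\infty_{i,t}=h(v_t(X_i),U_{i,t})\in\{0,\dots,J\}$, where $U_{i,t}$ has any dimension and the same law in every cell. Suppose each treatment value has positive probability at every index value, and $E[h(v,U)]$ is strictly increasing in $v$. The proof of Theorem 1 applies to each $\mu_{d,t}$, and the cell $(s_4,g_2,t_1)$ gives the law of $D^\infty_{i,t}$. This identifies $E[D^\infty]$ and $E[Y(D^\infty)]$ in exposed cells, and hence the average causal response on the treated.

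**Remark 2 (Staggered adoption and nonparallel take-up).** The positive results need the assumptions only on the labels used. Under staggered adoption, they apply to each cohort together with the never exposed localities. They also apply to an index $\alpha_{s,t}+\beta_{g,t}$, if the labels whose paths are parallel to those of the target stratum have the required support. Once the link is recovered from period 1, as in the Appendix, these labels can be recognized from unexposed cells.

## 3 DID-IV designs with any number of differences

### 3.1 Set up

Let a stratum be $x=(x_1,\dots,x_k)$. In Assumptions 1 and 3, set
$$Z_{i,t}=\mathbf 1\{t\ge c\}\prod_{j=1}^kA_j(X_{i,j}),\qquad v_t(x)=\sum_{j=1}^k\alpha_j(x_j)+\gamma_t.$$
The other definitions are unchanged. DID-IV is the case $k=1$, and triple DID-IV is the case $k=2$.

Let $\mathcal V=\{1,\dots,k,\mathsf t,\mathsf u\}$ name the arguments of $(x,t,u)$. An *interaction model* $\mathcal H$ is a family of subsets of $\mathcal V$ that is closed under taking subsets.

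**Assumption 6 (Interaction model).** For $d\in\{0,1\}$,
$$E[Y_{i,t}(d)\mid X_i=x,U_{i,t}=u]=\sum_{H\in\mathcal H}m_{d,H}(x,t,u),$$
where $m_{d,H}$ depends only on the arguments in $H$ and is integrable in $u$.

### 3.2 The models that identify the target parameter

Put $\mathcal J=\mathcal S\cup\{\mathsf u\}$ and
$$\mathcal Q=\{j\in\mathcal J:\mathcal V\setminus\{\mathsf t,j\}\in\mathcal H\},\qquad q=\begin{cases}\infty&\text{if }\mathcal V\setminus\{\mathsf t\}\in\mathcal H,\\|\mathcal Q|&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Suppose Assumptions 1–3, 5 and 6 hold, and fix $t\ge c$. Consider two conditions:*

*(a) $\mathcal V\setminus\{j\}\notin\mathcal H$ for every $j\in\mathcal J$;*

*(b) take-up is stable at $t$, or $r\ge q$.*

*(i) If both hold, then $LATET_t(x)$ is identified for every targeted $x$. Each $\mu_{d,t}(x)$ is a finite linear combination of values of $\mu_d$ in unexposed cells.*

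*(ii) If either fails, then at every nondegenerate structure, the identified set of $LATET_t(x)$ contains an open interval around its true value for some targeted $x$.*

*Proof.* In the Appendix. ∎

Under Assumption 4, condition (a) holds and $q=1+|\mathcal S|$, which gives Theorem 2. The table lists some consequences when all dimensions are separated and take-up is not stable.

| Design | Maximal sets in $\mathcal H$ | Smallest sufficient $r$ |
|---|---|---|
| DID-IV | $\{1\},\{\mathsf t\},\{\mathsf u\}$ | 2 |
| DID-IV | $\{1,\mathsf u\},\{\mathsf t\}$ | no $r$ suffices |
| Triple | $\{1,2\},\{1,\mathsf t\},\{2,\mathsf t\},\{\mathsf t,\mathsf u\}$ | 1 |
| Triple | the same sets and $\{1,\mathsf u\}$ | 2 |
| Triple | all pairs | 3 |
| Triple | some set of size at least three | no $r$ suffices |
| General $k$ | all sets of size $k$ | $k+1$ |

The second row also holds under overlap. Thus, with locality-specific selection, the stability condition of de Chaisemartin and D'Haultfœuille (2018) is necessary for identifying these complier effects in DID-IV. The fourth row shows that a third difference removes the need for it. The fifth and sixth rows show that Assumption 4 is maximal.

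**Remark 3.** Part (ii) concerns the collection of stratum effects, and a particular average of them might still be identified. It also uses the freedom that Assumption 2 leaves to the compliers. We do not claim it under the additional restriction that the instrument only shifts the threshold for $U_{i,t}$.

## 4 Estimation and inference

We return to the setting of Theorem 1, now with finitely many labels. Exact alignment may be impossible, and we do not assume point identification. Fix an exposed cell $(x,t)$ and let $t_4=t$.

**Assumption 7 (Finite design).** For constants $B>0$, $M\ge1$ and $\delta\in(0,1]$:

1. Each dimension has at most $M/\delta$ labels. Their levels lie in $I=[-2,3B+2]$, and every point of $I$ is within $\delta$ of a level. A label is active exactly when its level is nonnegative.
2. All $|\gamma_\tau|\le1$. For given periods $t_1,t_2,t_3<c$, both $\gamma_{t_1}-\gamma_{t_2}$ and $\gamma_{t_2}-\gamma_{t_3}$ are at least $1/M$.
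3. On $[-5,6B+5]$, we have $1/M\le\Lambda\le1-1/M$ and $1/M\le\Lambda'\le M$. Potential outcomes lie in $[0,1]$, and $|f^d_j|\le M$.
4. Both levels of $x$ lie in $[0,B]$, and $\pi_t(x)\ge1/M$.
5. We observe the paths of $2n$ units from each stratum, all drawn independently.

Split each stratum into two halves. The estimator has two steps.

First, we match labels using the first half. Let $\bar D_\tau(s)$ be take-up in locality $s$, pooled over ineligible groups. Let $\bar D_\tau(g)$ be take-up in group $g$, pooled over nonadopting localities. Complete any targeted stratum $(s_1,g_2)$ by the sample version of (2):
$$\begin{aligned}s_j&\in\arg\min_s|\bar D_{t_1}(s)-\bar D_{t_j}(s_1)|\quad(j\ne1),\\ g_j&\in\arg\min_g|\bar D_{t_2}(g)-\bar D_{t_j}(g_2)|\quad(j\ne2).\end{aligned}$$

Second, we evaluate (4) and (1) with sample means from the second half, and call the result $\hat w$. A ratio with zero denominator is set to zero, and so is $\hat w$ if the recursion cycles. Let $\tilde w$ be $\hat w$ truncated to $[-1,1]$. Let $\widehat{se}$ be the delta-method standard error of $\hat w$, clustered by unit and holding the matches fixed.

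**Theorem 4.** *Consider all designs and structures satisfying Assumptions 1–4 and 7. The constants $C$ and $C'>0$ below depend only on $(B,M)$.*

*(i) Uniformly over this class, $E|\tilde w-LATET_t(x)|\le C(\delta+n^{-1/2})$.*

*(ii) If $M$ is large enough given $B$, every estimator has worst-case mean absolute error at least $C'(\delta+n^{-1/2})$, even if the link and the index are known.*

*(iii) Let $n\to\infty$ and $\sqrt n\,\delta\to0$. Suppose that in stratum $x$, the variance of $Y_{i,t}$ given $D_{i,t}$ and the unit's pre-exposure data has mean at least $1/M$. Then*
$$\frac{\hat w-LATET_t(x)}{\widehat{se}}\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* In the Appendix. ∎

The fixed effects cancel exactly for any choice of labels, so a mismatch matters only through take-up. This is why no smoothness across localities or groups is needed. Our bound on $C$ grows exponentially with the depth of the recursion, so the estimator is best suited to strata near the inactive labels.

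## 5 Conclusion

The third difference is usually justified as protection against nonparallel trends. We have shown that it also identifies complier effects when take-up changes everywhere and selection on gains differs across localities, a case in which DID-IV cannot. Theorem 3 gives the exact extent of this gain for additive take-up indices. Two questions remain open: identification when the index has an unrestricted locality-by-group term, and efficient estimation of averages over many small strata.

## Appendix

Define
$$K_{1,H}(x,\tau,v)=\frac{\int_0^{\Lambda(v)}m_{1,H}(x,\tau,u)\,du}{\Lambda(v)},\qquad K_{0,H}(x,\tau,v)=\frac{\int_{\Lambda(v)}^1m_{0,H}(x,\tau,u)\,du}{1-\Lambda(v)}.$$
By Assumptions 3 and 6, every cell, exposed or not, satisfies
$$\mu_{d,\tau}(x)=\sum_{H\in\mathcal H}K_{d,H}(x,\tau,v_\tau(x)).\tag{5}$$
The term $K_{d,H}$ depends only on the arguments in $H$, with $v$ in place of $u$. Assumption 4 is the case in which $\mathcal H$ consists of all sets of size at most two.

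### Proof of Theorem 1

(i) By alignment, the index in the cell $(s_{\sigma(1)},g_{\sigma(2)},t_{\sigma(4)})$ is a constant plus $\gamma_{t_{\sigma(1)}}+\gamma_{t_{\sigma(2)}}+\gamma_{t_{\sigma(4)}}$. This equals another constant minus $\gamma_{t_{\sigma(3)}}$. Each term of (5) therefore depends on at most two entries of $\sigma$. Exchanging two other entries preserves that term and reverses the sign of $\sigma$, so its alternating sum is zero.

(ii) Aligned labels exist because the levels cover $\mathbb R$. The first formula in (4) follows from $\alpha_{s_4}+\gamma_{t_1}=\alpha_{s_1}+\gamma_t$, and the second is (3).

Cells with $\sigma(4)\ne4$ precede exposure. The other cells on the right of (4) have strata $(s_l,g_j)$ with distinct $l,j\le3$ and $(l,j)\ne(1,2)$. At such a stratum, $2\alpha+\beta$ is a constant plus $2\gamma_{t_l}+\gamma_{t_j}$. Relative to $(s_1,g_2)$, it falls by $\gamma_{t_2}-\gamma_{t_3}$ if $l=1$, and by at least $\gamma_{t_1}-\gamma_{t_2}$ if $l\ge2$. Since $2\alpha+\beta$ is bounded below on targeted strata, the recursion ends. ∎

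### Two lemmas

For $j\in\mathcal S$, let $e_j$ be the $j$th unit vector of $\mathbb R^{\mathcal S}$, and put $e_{\mathsf u}=0$. Let $L^h$ be the translation $(L^hF)(z)=F(z+h)$. Let $\mathcal R$ be the commutative ring of finite real linear combinations of translations. If $\mathcal S$ is empty, $\mathbb R^{\mathcal S}$ is a point and $\mathcal R=\mathbb R$.

**Lemma 1.** *A product of nonzero elements of $\mathcal R$ is nonzero. If $\theta_1,\dots,\theta_a$ are distinct numbers and $j_1,\dots,j_a$ are distinct elements of $\mathcal J$, then $\det(L^{\theta_le_{j_b}})_{l,b\le a}\ne0$.*

*Proof.* Order the exponents lexicographically. The leading term of a product is the product of the leading terms, which proves the first claim.

The determinant is $\sum_\sigma\operatorname{sgn}(\sigma)L^{h_\sigma}$, with $h_\sigma=\sum_b\theta_{\sigma(b)}e_{j_b}$. The coordinates of $h_\sigma$ determine $\sigma(b)$ whenever $j_b\ne\mathsf u$. This covers all but at most one $b$, so $h_\sigma$ determines $\sigma$. No terms cancel. ∎

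**Lemma 2.** *Take a nondegenerate structure satisfying Assumptions 1–3 and 6. Let $\Phi(x,\tau,v)$ be a finite sum of bounded terms, each depending only on the arguments in some $H\in\mathcal H$. Suppose each term has a bounded continuous derivative in $v$ that vanishes for $v$ outside a fixed compact set.*

*Write $\Phi_\tau(x)=\Phi(x,\tau,v_\tau(x))$. Suppose that $\Phi_\tau(x)=0$ in unexposed cells, and that $v_\tau(x)$ is bounded on the cells where $\Phi_\tau(x)\ne0$.*

*Then, for all small $|\varepsilon|$, there is a structure with the same observed distribution in which $LATET_t(x)$ is changed by*
$$-\varepsilon\,\bar\nu\,p_t(x)\Phi_t(x)/\pi_t(x),$$
*where $\bar\nu\ne0$ is the mean of $\nu_1$ minus the mean of $\nu_0$. The admissible range of $\varepsilon$ depends only on $\eta$, $\Lambda$, the compact set and the stated bounds.*

*Proof.* Put $b(x,\tau,u)=\partial_u\{u\,\Phi(x,\tau,\Lambda^{-1}(u))\}$. It is bounded and has the form allowed by Assumption 6. Working within a cell and dropping indices,
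$$E[D^\infty b]=\int_0^{p}b\,du=p\,\Phi_\tau(x).\tag{6}$$

Let $\xi=D^c-E[D^c\mid X,U]$. Set $\kappa=0$ in unexposed cells and $\kappa=-E[D^cb]/E[D^c\xi]$ in exposed cells. In the latter,
$$E[D^c\xi]\ge(1-p)\eta(1-\eta),\qquad|E[D^cb]|\le p|\Phi_\tau(x)|+(1-p)\sup|b|.$$
Since $p$ is bounded away from one where $\Phi_\tau(x)\neq0$, $\kappa$ is uniformly bounded. By (6) and the choice of $\kappa$, every cell satisfies
$$E[D(b+\kappa\xi)]=0.\tag{7}$$

In each period, keep the law of $(X,U,D^c,Y(0))$. Add the signed measure $\varepsilon(b+\kappa\xi)(\nu_1-\nu_0)$ to the law of $Y(1)$ given $(X,U,D^c)$, and draw $Y(1)$ conditionally independently of $Y(0)$. By nondegeneracy this defines a probability distribution for small $|\varepsilon|$.

Because $E[\xi\mid X,U]=0$, the function $E[Y(1)\mid X,U]$ changes by $\varepsilon\bar\nu b$, so Assumption 6 still holds. By (7), the law of $(D,Y)$ in each cell is unchanged.

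To preserve the whole panel distribution, draw the observed path from its original law. Then draw each period's latent variables from their new law given that period's $(X,D,Y)$. This is a structure, because the assumptions restrict one period at a time.

Finally, by (6), the mean of $Y(D^\infty)$ in the cell $(x,t)$ changes by $\varepsilon\bar\nu p_t(x)\Phi_t(x)$. Equation (1) gives the result. ∎

### Proof of Theorem 3(i)

*Step 1: the first stage.* Let a second structure, marked by tildes, generate the same data. The map $\psi=\tilde\Lambda^{-1}\circ\Lambda$ is continuous, and $\tilde v_\tau(x)=\psi(v_\tau(x))$ in unexposed cells.

If the link is known, $\psi$ is the identity. Otherwise, take a double difference in period 1 across two dimensions whose levels cover $\mathbb R$. Additivity of $\tilde v$ gives
$$\psi(y+h+h')-\psi(y+h)-\psi(y+h')+\psi(y)=0$$
for all $y,h,h'$, so $\psi$ is affine.

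Hence $\tilde v_\tau(x)-\psi(v_\tau(x))$ is a function of $x$ plus a function of $\tau$. It vanishes for all $x$ at $\tau=1$, and for all $\tau$ at a stratum that is not targeted. It therefore vanishes everywhere. The two structures have the same $p_\tau(x)$ and can be represented by the same link and index.

By (1), it remains to express $\mu_{d,t}(x^*)$, for a targeted $x^*$, through unexposed cells, using coefficients that depend only on the design and this index.

*Step 2: overlapping dimensions.* Let $\mathcal O$ be the set of overlapping dimensions. For $j\in\mathcal O$, put $x^1_j=x_j^*$, and let $x^0_j$ be an inactive label with the same level.

For $j\in\mathcal S$, select a label $\ell_j(z_j)$ at each level $z_j\in\mathbb R$. We select $x_j^*$ at its own level $z_j^*$. We select inactive labels throughout a half-line $\{\iota_jz_j<b_j\}$ that excludes $z^*_j$, where $\iota_j\in\{-1,1\}$. Define
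$$F_\tau(z)=\sum_{\omega\in\{0,1\}^{\mathcal O}}(-1)^{|\mathcal O|-|\omega|}\,\mu_{d,\tau}(x^\omega,\ell(z)),\qquad z\in\mathbb R^{\mathcal S}.$$

For $\tau<c$, $F_\tau$ is observed everywhere. The function $F_t$ is observed outside the orthant
$$\Omega=\{z:\iota_jz_j\ge b_j\text{ for all }j\in\mathcal S\}.$$
The only unobserved summand of $F_t(z^*)$ is $\mu_{d,t}(x^*)$, so it suffices to recover $F_t(z^*)$.

All cells in $F_\tau(z)$ have the same index, a constant plus $\sum_jz_j+\gamma_\tau$. Thus every term of (5) that omits an overlapping dimension cancels.

*Step 3: the remaining terms.* By (a), the set $\mathcal V\setminus H$ omitted by a remaining term is of one of three kinds.

- It contains two elements $j,j'$ of $\mathcal J$. For each $\tau$, the term is invariant under translation of $z$ by $e_j-e_{j'}$.
- It equals $\{\mathsf t,j\}$ with $j\in\mathcal Q$. The term has the form $\phi_j(z+\gamma_\tau e_j)$.
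- It equals $\{\mathsf t\}$. The term is a function of $(z,\gamma_\tau)$. This kind occurs only if $q=\infty$.

Let $R$ be the product of $L^{e_j}-L^{e_{j'}}$ over unordered pairs in $\mathcal J$, each taken in some fixed order. It is nonzero by Lemma 1, and it annihilates all terms of the first kind.

If $\gamma_t=\gamma_\tau$ for some $\tau<c$, it follows that $RF_t=RF_\tau$.

Otherwise $q\le r$ by (b), and
$$RF_\tau=\sum_{j\in\mathcal Q}L^{\gamma_\tau e_j}R\phi_j.$$
Choose $\tau_1,\dots,\tau_q<c$ with distinct values of $\gamma$, and put $\tau_{q+1}=t$. Consider the $(q+1)\times q$ matrix $(L^{\gamma_{\tau_l}e_j})_{l,j}$. Let $W_l$ be $(-1)^l$ times its determinant with row $l$ deleted, where an empty determinant is one.

Expanding a determinant with a repeated column gives $\sum_lW_lL^{\gamma_{\tau_l}e_j}=0$ for each $j\in\mathcal Q$. Therefore
$$W_{q+1}RF_t=-\sum_{l\le q}W_lRF_{\tau_l}.$$
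Lemma 1 gives $W_{q+1}R\ne0$. In both cases, we have a nonzero $P\in\mathcal R$ such that each value of $PF_t$ is a finite linear combination of pre-exposure means.

*Step 4: solving the equation.* Write $P=\sum_aw_aL^{h_a}$, with distinct $h_a$ and nonzero $w_a$. Choose a vector $\lambda$ with $\iota_j\lambda_j>0$ for all $j\in\mathcal S$, such that the numbers $\lambda\cdot h_a$ are distinct. Let $h_0$ give the largest one. Then
$$w_0F_t(z)=(PF_t)(z-h_0)-\sum_{a\ne0}w_aF_t(z-h_0+h_a).$$
Each argument in the last sum lowers $\lambda\cdot z$ by at least a fixed positive amount. Since $\lambda\cdot z$ is bounded below on $\Omega$, finitely many substitutions eliminate all unobserved values. If $\mathcal S$ is empty, the last sum is empty and no substitution is needed. ∎

### Proof of Theorem 3(ii)

We construct a function $\Phi$ for Lemma 2. Let $\chi(x)$ indicate that all labels in the overlapping dimensions are active and have levels in a fixed bounded interval. Take the interval large enough that $\chi$ is not identically zero. Write
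$$z=(\alpha_j(x_j))_{j\in\mathcal S},\qquad\theta=v-\sum_{j=1}^k\alpha_j(x_j).$$
At $v=v_\tau(x)$ we have $\theta=\gamma_\tau$. As a function of $(x,v)$, the vector $z+\theta e_j$ does not depend on $x_j$ if $j\in\mathcal S$, and does not depend on $v$ if $j=\mathsf u$.

By Assumption 5, there is an orthant of $\mathbb R^{\mathcal S}$ in which all labels of the separated dimensions are active. Let $\phi$ be a nonzero smooth function with compact support. Place its support so that every point within sup-distance $\max_\tau|\gamma_\tau|$ of it lies in that orthant. If $\mathcal S$ is empty, take $\phi=1$.

*Case 1: (a) fails for some $j\in\mathcal J$.* Set
$$\Phi=\chi(x)\,\mathbf 1\{\tau=t\}\,\phi(z+\theta e_j).$$
It depends only on the arguments in $\mathcal V\setminus\{j\}$.

*Case 2: take-up is not stable and $q=\infty$.* Choose a smooth compactly supported $\zeta$ with $\zeta(\gamma_t)=1$ and $\zeta(\gamma_\tau)=0$ for $\tau<c$. Set
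$$\Phi=\chi(x)\phi(z)\zeta(\theta).$$
It depends only on the arguments in $\mathcal V\setminus\{\mathsf t\}$.

*Case 3: take-up is not stable and $r<q<\infty$.* Choose distinct $j_0,\dots,j_r\in\mathcal Q$. Let $\theta_1,\dots,\theta_r$ be the distinct pre-exposure values of $\gamma$, and put $\theta_0=\theta$. Set
$$\Phi=\chi(x)\Big[\det\big(L^{\theta_le_{j_b}}\big)_{l,b=0}^r\,\phi\Big](z).$$
Expansion along row zero writes $\Phi$ as $\sum_b\chi(x)\phi_b(z+\theta e_{j_b})$, with fixed smooth compactly supported functions $\phi_b$. The $b$th term depends only on the arguments in $\mathcal V\setminus\{\mathsf t,j_b\}$, which belongs to $\mathcal H$.

Before exposure, two rows coincide and $\Phi_\tau=0$. At $\theta=\gamma_t$, the determinant is a nonzero combination of translations by Lemma 1. Take the support of $\phi$ small enough that the corresponding translates are disjoint. Then $\Phi_t$ is not identically zero.

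In all three cases, $\Phi_\tau(x)=0$ for $\tau<c$. By the choice of $\chi$ and $\phi$, it is nonzero only in targeted strata with bounded levels. Moreover, $\Phi_t(x)\neq0$ for some $x$, because the levels in separated dimensions cover $\mathbb R$.

Every term of $\Phi$ either does not depend on $v$, or has a bounded continuous derivative in $v$ and vanishes for $v$ outside a fixed compact set. Lemma 2 therefore applies, and varying $\varepsilon$ gives the interval. ∎

### Proof of Theorem 4

Throughout, $C$ denotes constants that depend only on $(B,M)$.

(i) Each dimension has at least $1/(2\delta)$ inactive labels. Each pooled take-up rate therefore averages at least $n/(2\delta)$ independent variables. Let $\Delta$ be the largest deviation of these rates from their means, over all labels and the four periods used. Hoeffding's inequality and integration give
$$\Pr(\Delta>y)\le\frac{16M}{\delta}e^{-ny^2/\delta},\qquad E[\Delta^2]\le\frac\delta n\Big(1+\log\frac{16M}\delta\Big)\le\frac Cn.\tag{8}$$

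The mean of $\bar D_\tau(s)$ is a function of $\alpha_s+\gamma_\tau$ with slope in $[1/M,M]$, and likewise for groups. Whenever the level required for exact alignment lies in $I$, some label is within $\delta$ of it. The selected label then misses that level by at most
$$\rho=M(M\delta+4\Delta).$$

Consider the event $\rho\le1/(6M)$. At a targeted stratum with $2\alpha+\beta\le3B$, all required levels lie in $I$. By the calculation in the proof of Theorem 1(ii), each recursive step lowers $2\alpha+\beta$ by at least $1/M-3\rho\ge1/(2M)$. By induction from $x$, the recursion has depth at most $6BM+1$. It uses at most $C$ cells, with bounded coefficients.

In any one step, keep the selected labels but replace each index in (5) by its exactly aligned value. The alternating sum is then zero, by the proof of Theorem 1(i). Each index has moved by at most $2\rho$, and each $K_{d,H}$ is Lipschitz in $v$ with constant $2M^3$ on the relevant range. Both equations in (4) therefore hold up to $C\rho$. Iterating, the numerator and denominator computed from population means in the selected cells are within $C\rho$ of those in (1).

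The second half is independent of the matches, and treatment probabilities in unexposed cells lie in $[1/M,1-1/M]$. Replacing population means by sample means thus adds a conditional mean absolute error of at most $Cn^{-1/2}$ to the numerator and the denominator.

The true denominator is at least $1/M$, and the true ratio lies in $[-1,1]$. So the error of the truncated ratio is at most $C$ times the sum of these two errors. On the event $\rho>1/(6M)$, the error is at most $2\le12M\rho$. Altogether,
$$E|\tilde w-LATET_t(x)|\le C(E[\rho]+n^{-1/2})\le C(\delta+n^{-1/2}).$$

(ii) In each dimension, take one label at each point of $\delta\mathbb Z\cap I$. Let $x=(s^*,g^*)$ have levels $(0,0)$, and use the logistic link. Put $\gamma_{t_1}=-\gamma_{t_3}=\delta\lfloor1/\delta\rfloor$. Set the other pre-exposure effects to zero and all later ones to $\delta/2$.

Let both potential outcomes be fair coins, and let each otherwise untreated unit in an exposed cell comply with probability $1/2$. Take these draws and the resistances to be mutually independent, also across periods. This structure is nondegenerate and satisfies Assumption 7 for large $M$.

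Let $\zeta$ be smooth and supported in $(-1/2,1/2)$, with $\zeta(0)=1$. Apply Lemma 2 to
$$\Phi(s,g,\tau,v)=\mathbf 1\{s=s^*\}\,\delta\,\zeta\big((v-\gamma_t)/\delta\big).$$
The function $\Phi_\tau$ vanishes except in stratum $x$ after exposure, where it equals $\delta$. The derivative of $\Phi$ is bounded uniformly in $\delta$. For a fixed small $\varepsilon$, we obtain two structures in the class that generate the same data and whose effects differ by at least a constant times $\delta$.

Next, start again from the first structure and change only the success probability of $Y(1)$ in the cell $(x,t)$, to $1/2+\varepsilon n^{-1/2}\xi$. Here $\xi$ is as in Lemma 2, so Assumption 4 is unaffected. Compliers have $\xi=1/2$, so the effect changes by $\varepsilon n^{-1/2}/2$. The Kullback–Leibler divergence between the two samples is at most $C\varepsilon^2$. For small fixed $\varepsilon$, Le Cam's two-point bound gives a risk of at least a constant times $n^{-1/2}$.

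The larger of the two lower bounds proves (ii).

(iii) Since $\sqrt n\,\delta\to0$, (8) gives $\sqrt n\,\rho\xrightarrow{p}0$. Condition on the first half, on the event $\rho\le1/(6M)$. The estimator is a function of a bounded number of second-half means of $D$, $DY$ and $(1-D)Y$. For small $\rho$, this function has uniformly bounded first and second derivatives near the population means, where its value is $LATET_t(x)+O(\rho)$. Hence
$$\hat w-LATET_t(x)=\frac1n\sum_i\psi_i+o_p(n^{-1/2}).$$
The sum runs over second-half units in the selected strata. The $\psi_i$ are conditionally independent, centered and uniformly bounded.

In stratum $x$, the outcome $Y_{i,t}$ enters only through the first term of (1), with a coefficient of absolute value at least one. The rest of that unit's $\psi_i$ depends only on $D_{i,t}$ and its pre-exposure data. Thus $\operatorname{Var}(\psi_i)\ge1/M$ for these $n$ units.

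The Berry–Esseen theorem gives conditional asymptotic normality, uniformly in the matches. The variance estimate is a Lipschitz function of a bounded number of bounded sample moments near their means, so it is uniformly consistent. Averaging over the first half completes the proof. ∎
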